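# The Price of a Guaranteed Mistake Bound in Online Learning under a Finite Hypothesis Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner should make few mistakes when some hypothesis is perfect and have low regret when none is. Sharma and Murthy obtain both by running Halving or SOA until every hypothesis has erred, and Weighted Majority afterwards. Their mistake bound holds with probability one, but it is added to the regret. This paper determines how much of that additive term is necessary.

For Halving, almost none of it is. Any learner for $n$ hypotheses can be modified so that it never makes more than $\lceil\log_2 n\rceil$ mistakes on a realizable sequence, at a cost of one expected mistake on any sequence. The optimal cost of a bound $m$ is $\log_2\frac{1}{1-n/2^{m+1}}$, within an additive 2. The method also enforces deterministic mistake bounds on unrealizable sequences.

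For SOA, a constant fraction is necessary. At Littlestone dimension $d$, the bound $d+s$ costs $(1+o(1))d/u_s$ in the worst case, where $u_0=1$ and $u_{s+1}=1+\sqrt{1+u_s^2}$.

**Index Terms:** Online learning, Halving, SOA, Binomial Weights, minimax regret, lower bounds.

## I. Introduction

### A. Online Learning

An online learner labels points one at a time and sees the true label after each prediction. Deterministic learners have mistake bounds that can never be exceeded, but sublinear regret requires randomization.

Sharma and Murthy [1] combine the two kinds of learner. Their WM_Halving and WM_SOA make at most $\log_2|\mathcal H|$ and $\mathrm{Ldim}(\mathcal H)$ mistakes on realizable sequences. The same quantities appear as additive terms in their regret bounds. The two algorithms have the same analysis, yet we show that one additive term can be reduced to a constant and the other cannot.

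### B. Basic Settings and Terminologies

(i) **Input sequence.** The sequence $S=(x_t,y_t)_{t\le T}$ has binary labels and is fixed in advance. The learner knows $T$ and may randomize.

(ii) **Hypothesis class.** $\mathcal H$ contains $n\ge2$ functions. The version space $\mathcal H_S$ consists of those consistent with $S$, and $S$ is *realizable* if $\mathcal H_S\ne\emptyset$.

(iii) **Littlestone dimension.** $\mathrm{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree of points all of whose branches are realizable.

(iv) **Regret.** Let $M_A(S)$ and $L_h(S)$ count the mistakes of a learner $A$ and a hypothesis $h$. Put
$$R_T(A)=\sup_S\Big(\mathbb E M_A(S)-\min_{h\in\mathcal H}L_h(S)\Big),\qquad V_T=\inf_A R_T(A).$$

(v) **Safety.** A learner is *$m$-safe* if, on every realizable sequence, it makes at most $m$ mistakes with probability one.

(vi) **Price.** The price of the bound $m$ is
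$$P_T(\mathcal H,m)=\inf\{R_T(A):A\text{ is }m\text{-safe}\}-V_T.$$

## II. Existing Methodologies

### A. Finite hypothesis class and realizable case

Halving makes at most $\lfloor\log_2n\rfloor$ mistakes. SOA makes at most $\mathrm{Ldim}(\mathcal H)$, which is optimal among deterministic learners [2]. Filmus, Hanneke, Mehalel and Moran [7] characterize the optimal expected mistake bound.

### B. Finite hypothesis class and unrealizable case

Randomized Weighted Majority (WM) [3], with learning rate $\sqrt{8\ln n/T}$, gives $V_T\le\sqrt{0.5\,T\ln n}$ [4, Theorem 2.2]. For large $T$, the order of $V_T$ is $\sqrt{\mathrm{Ldim}(\mathcal H)\,T}$ [6].

Let $b(j,e)$ be the probability of at most $e$ heads in $\max(j,0)$ fair coin tosses. If some hypothesis makes at most $k$ mistakes, the deterministic Binomial Weights algorithm [5] makes at most
$$D(n,k)=\max\{q:n\,b(q,k)\ge1\}.$$
Randomized learners achieve about half of this in expectation [7].

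### C. Both cases together

Trade-offs between the regrets to two benchmarks are well understood when both are measured in expectation [8]–[11]. Those results give no mistake bound that holds with probability one. Tail constraints on randomized algorithms have been studied in competitive analysis [12], [13]. The best earlier bounds on $P_T$ that we know are the additive terms of [1].

## III. Proposed Methodologies and Theoretical Results

### A. Problem Statement and Objectives

We seek the worst-case price of safety in two situations:

(i) the class has $n$ hypotheses and $m\ge\lfloor\log_2n\rfloor$;

(ii) the class has Littlestone dimension $d$ and $m=d+s$.

### B. Approach

We run a low-regret learner $B$ from the first round and occasionally overrule it. Safety is tracked by the binomial potential of [5], which goes back to Berlekamp's work on coding with feedback. The new ingredient is the probability of overruling. It makes the drop in a logarithmic barrier pay for the expected harm.

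For SOA, the problem reduces to a betting game with no borrowing. We solve this game asymptotically in the appendices.

### C. Proposed Methodologies

#### (i) Guarded prediction

Fix a finite set $\mathcal K$ of nonnegative integers and an integer $m_k\ge0$ for each $k\in\mathcal K$. We want at most $m_k$ mistakes whenever some hypothesis makes at most $k$. If the current mistake counts are $M$ for the learner and $L_h$ for $h$, define the *load*
$$z=\sum_{h\in\mathcal H}\sum_{k\in\mathcal K}b(m_k+1-M,\;k-L_h).$$
Assume that its initial value $z_0$ is below 1, and put $\Phi(z)=\log_2\frac1{1-z}$.

> **Algorithm 1: Guard**
>
> **Input:** a learner $B$ and the bounds $m_k$. In each round:
>
> 1. Receive $x_t$ and obtain the prediction $\beta$ of $B$.
> 2. Let $z^+$ be the load that would result from predicting $\beta$ and being wrong.
> 3. Set $\theta=(z^+-z)/(1-z)$.
> 4. Set $a=0$ if $\theta\le0$, $a=1$ if $\theta\ge1$, and $a=\log_2(1+\theta)$ otherwise.
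> 5. Predict $1-\beta$ with probability $a$, and $\beta$ otherwise.
> 6. Receive $y_t$, pass it to $B$, and update the counts.

For $\mathcal K=\{0\}$ the load is $|\mathcal H_S|\,2^{M-m_0-1}$. Guard then needs only the vote count used by Halving.

**Analysis of Guard.** Suppose $z<1$. Let $z^-$ be the load after predicting $1-\beta$ and being wrong. Every nonzero term $b(j,e)$ of the load has $j\ge1$, so it satisfies $2b(j,e)=b(j-1,e)+b(j-1,e-1)$. Each hypothesis errs on exactly one label. Hence $z^++z^-=2z$, or equivalently
$$1-z^\pm=(1-z)(1\mp\theta).\tag{1}$$

The function $b$ is nonincreasing in $j$ and nondecreasing in $e$. So the load after a correct prediction is at most $z$. It is also at most the load after a mistake on the same label.

Guard follows $B$ only if $\theta<1$, in which case $z^+<1$. It overrules $B$ only if $\theta>0$, in which case $z^-<z$. Thus the load always stays below 1.

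Now consider $\Psi=M-M_B+\Phi(z)$, and condition on the past, on $\beta$ and on the current example. If $\theta\le0$, Guard follows $B$ and the load does not rise, so $\Psi$ does not rise. Let $\theta>0$.

*Case 1: $B$ is right.* The difference $M-M_B$ rises by $a$ in expectation. After either prediction the load is at most $z^-$. By (1), $\Phi$ falls by at least $\log_2(1+\theta)\ge a$.

*Case 2: $B$ is wrong.* Overruling lowers $M-M_B$ by one and does not raise the load. This settles $\theta\ge1$. For $\theta<1$, following $B$ raises $\Phi$ by $\log_2\frac1{1-\theta}$. The expected change of $\Psi$ is therefore at most
$$(1-a)\log_2\tfrac1{1-\theta}-a.$$
This is nonpositive, because $a\ge\theta$ by concavity and
$$(1-\theta)\ln\frac1{1-\theta}=\theta-\sum_{j\ge2}\frac{\theta^j}{j(j-1)}\le\theta-\frac{\theta^2}2\le\ln(1+\theta).$$

**Theorem 1.** *Suppose $z_0=n\sum_{k\in\mathcal K}b(m_k+1,k)<1$. For every learner $B$ and every sequence $S$:*

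*(a) with probability one, $M_{\rm Guard}(S)\le m_k$ for all $k\in\mathcal K$ with $k\ge\min_hL_h(S)$;*

*(b) $\mathbb EM_{\rm Guard}(S)\le\mathbb EM_B(S)+\Phi(z_0)$.*

*Proof.* A violation of (a) would make one term of the load equal to 1. For (b), the analysis shows that $\Psi$ is a supermartingale starting at $\Phi(z_0)$, and $\Phi\ge0$. ∎

**Corollary 2.** *Each of the following guarantees can be enforced with probability one while adding at most 1 to the expected regret of any learner.*

*(a) At most $\lceil\log_2n\rceil$ mistakes on realizable sequences.*

*(b) For a given $k$, at most $D(2n,k)$ mistakes when some hypothesis makes at most $k$.*

*(c) At most $\lceil\log_2n\rceil+1$ mistakes on realizable sequences, and at most $2k+2\sqrt{k\Lambda_k}+2\Lambda_k$ on every other sequence. Here $k=\min_hL_h(S)$ need not be known, and $\Lambda_k=\ln(2n(k+1)(k+2))$.*

*Proof.* It suffices that $z_0\le1/2$, which is immediate for (a) and (b).

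For (c), take $\mathcal K=\{0,\dots,T\}$ and round the stated bounds down. Hoeffding's inequality gives $b(q,k)\le e^{-(q-2k)^2/(2q)}\le e^{-\Lambda_k}$ whenever $q\ge2k+2\sqrt{k\Lambda_k}+2\Lambda_k$. So each $k$, including $k=0$, contributes at most $\frac1{2(k+1)(k+2)}$ to $z_0$. ∎

The factor 2 in front of $k$ is necessary. Present $2k+1$ random labels at a point where two hypotheses differ. One of the two errs at most $k$ times, while the learner errs every time with positive probability.

#### (ii) Lower bounds for $n$ hypotheses

We use two lemmas. The first is Littlestone's tree argument [2].

**Lemma 3.** *Let $A$ be $m$-safe, and let $S$ be a realizable prefix with $|S|+\mathrm{Ldim}(\mathcal H)\le T$. Then $M_A(S)+\mathrm{Ldim}(\mathcal H_S)\le m$ with probability one.*

*Proof.* Continue along a uniformly random branch of a deepest tree shattered by $\mathcal H_S$. Whatever happened on $S$, the learner errs at every node with positive probability. If the inequality failed with positive probability, some fixed branch would therefore violate safety. ∎

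The second lemma shows that a loss on a short prefix adds to the minimax regret. It uses the dual description of regret from [14].

**Lemma 4.** *Let the domain be finite, let $\Gamma$ be a group of its permutations preserving $\mathcal H$, and let $\ell<T$. There is a $\Gamma$-invariant distribution $\pi$ on $\mathcal H$ such that every learner $A$ and every prefix $S$ of length $\ell$ satisfy*
$$R_T(A)\ge V_T+\mathbb EM_A(S)-\mathbb E_{h\sim\pi}L_h(S)-\ell\sqrt{\tfrac{\ln n}{2T}}.$$

*Proof.* By the minimax theorem, some random sequence of length $T$ gives every learner expected regret at least $V_T$. Let $h^*$ be a best hypothesis for it. Apply a uniformly random element of $\Gamma$ to both, and let $\pi$ be the law of $h^*$.

Let $e_t$ be the least probability of error in predicting $y_t$ from $x_t$ and the earlier examples. Then
$$\sum_{t\le T}\big(e_t-\Pr[h^*(x_t)\ne y_t]\big)\ge V_T.$$
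Delete the $\ell$ rounds with the smallest terms. The remaining terms sum to at least $(1-\ell/T)V_T$.

Put $S$ in front of the remaining rounds. In a retained round $t$ the learner has no more information than before, so it errs with probability at least $e_t$. Compare it with $h^*$ and use $V_T\le\sqrt{0.5\,T\ln n}$. ∎

Let $\mathcal U_n$ be the class of the $n$ coordinate functions on $\{0,1\}^n$. These are $n$ experts whose advice is unrestricted.

**Theorem 5.** *Let $z=n/2^{m+1}<1$. Every class of size $n$ has $P_T(\mathcal H,m)\le\Phi(z)$ for all $T$. Conversely:*

*(a) $\liminf_{T\to\infty}P_T(\mathcal U_n,m)\ge\lfloor\Phi(z)\rfloor-1$.*

*(b) If $s=m-\log_2n\ge0$ and $n\ge2s+8$, then*
$$\frac{2^{-s}}{16(s+4)}\le\liminf_{T\to\infty}P_T(\mathcal U_n,m)\le2^{-s}.$$

*Proof.* The upper bounds follow from Theorem 1 with $\mathcal K=\{0\}$, and from $\Phi(z)\le2z$ for $z\le1/2$.

For the lower bounds, fix an $m$-safe learner and a large $T$. In Lemma 4 we may take $\pi$ uniform. So it suffices to find a prefix, of length bounded independently of $T$, on which the learner exceeds the average expert by the stated amount. Any $2^r$ experts have Littlestone dimension $r$.

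(a) Put $g=2^{m+1}-n$ and $J=\lfloor\log_2(2^{m+1}/g)\rfloor=\lfloor\Phi(z)\rfloor$. Before round $j\le J$, the version space will have $2^{m+2-j}-g\ge2^{m+1-j}$ members. Let exactly $2^{m+1-j}$ of them say 0. All other experts, including those already eliminated, say 1. The label is 1.

Suppose inductively that the learner has made $j-1$ mistakes. If it now predicted 1, the label 0 would leave it with $j$ mistakes and a version space of dimension $m+1-j$. Lemma 3 forbids this. The learner therefore errs in all $J$ rounds, while each expert errs at most once.

(b) Choose an integer $i\ge0$ such that $\delta=2^i/n$ lies in $\big(\frac1{4s+16},\frac1{2s+8}\big]$. Put $r=m-i=s+\log_2(1/\delta)$. Then $r+2\le2s+8$, so $\delta(r+2)\le1$.

Repeatedly present a point at which $2^i$ experts say 0 and the rest say 1. Let $p_j$ be the probability that the learner predicts 1 after $j-1$ labels 0. Lemma 3 gives $\sum_{j\le r+2}p_j\le r$. Hence the sums $\sigma_j=\sum_{l\le j}(1-\delta-p_l)$ satisfy $\sigma_{r+2}\ge1$.

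On the prefix with $j-1$ labels 0 followed by a label 1, the learner exceeds the average expert by exactly $\sigma_j-2\sigma_{j-1}$. Let $\varepsilon$ be the largest of these values for $j\le r+2$. Then $\sigma_{r+2}\le(2^{r+2}-1)\varepsilon$, so $\varepsilon\ge2^{-r-2}=\delta2^{-s}/4$. ∎

For $n=2^{m+1}-1$, part (a) gives price at least $m=\lfloor\log_2n\rfloor$. So the additive term of WM_Halving is needed when $n$ is one less than a power of two. Allowing one more mistake reduces it to at most 1.

#### (iii) SOA with $s$ spare mistakes

**The betting game.** A finite sequence of signs $\pm1$, with at most $N$ pluses, is fixed in advance. A player starts with wealth $s$. Before each sign she either abstains or bets, and a bet adds the sign to her wealth. She cannot bet at wealth zero. Her *regret* is the sum of the signs on which she abstains.

Define $u_0=1$ and $u_w=1+\sqrt{1+u_{w-1}^2}$. Equivalently,
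$$u_w^2=u_{w-1}^2+2u_w=1+2(u_1+\dots+u_w).\tag{2}$$

**Lemma 6.** *Fix an integer $s\ge0$ and $0<\varepsilon<1/u_s$. For all large $N$:*

*(a) some strategy has expected regret at most $(1/u_s+\varepsilon)N$ on every sequence;*

*(b) every strategy has expected regret at least $(1/u_s-\varepsilon)N$ on some sequence of length at most $2N+s$.*

*Proof.* See Appendices A and B. ∎

> **Algorithm 2: Betting SOA**
>
> **Input:** a learner $B$, a class of dimension $d$, and an integer $s\ge0$.
>
> 1. If the version space is empty, or SOA agrees with $B$, follow $B$.
> 2. Otherwise play one round of the strategy of Lemma 6(a), with $N=d+1$. Follow $B$ if it bets and SOA if it abstains. The sign is $+1$ exactly when $B$ is right.

**Analysis of Betting SOA.** SOA errs at most $d+1$ times up to and including the round that empties the version space. So there are at most $N$ pluses.

*Case 1: The sequence is realizable.* The learner's mistakes equal those of SOA minus the player's net gain. That gain is at least $-s$, so the learner is $(d+s)$-safe.

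*Case 2: The sequence is arbitrary.* The learner's mistakes equal those of $B$ plus the player's regret. Given the coins of $B$, the signs form a fixed sequence, so Lemma 6(a) applies.

**Theorem 7.** *Fix an integer $s\ge0$ and $\varepsilon>0$. For all large $d$:*

*(a) every class of Littlestone dimension $d$ has $P_T(\mathcal H,d+s)\le(1/u_s+\varepsilon)d$ for all $T$;*

*(b) some class of dimension $d$ and size $2^{O(d)}$ has $P_T(\mathcal H,d+s)\ge(1/u_s-\varepsilon)d$ for all large $T$.*

*Proof.* Part (a) follows from the analysis. We prove (b), assuming $\varepsilon<1/u_s$. Implied constants may depend on $s$.

*The class.* Take $d^2$ disjoint blocks of $3d+s$ points each. A hypothesis equals 1 on one block, apart from at most $d-1$ exceptions, and equals 0 elsewhere.

Predicting 0 until the first label 1, and the indicator of its block afterwards, makes at most $d$ mistakes. Conversely, either label of any one point leaves a class shattering $d-1$ points. So the dimension is $d$. It remains $d$ while all labels are 0 and two blocks are untouched.

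*Forcing a first mistake.* Fix a $(d+s)$-safe learner. Consider points $x_1,\dots,x_d$ from distinct blocks, all labelled 0. By Lemma 3 the learner errs on at most $s$ of them. So in some round $i$ it predicts 1 with probability at most $s/d$.

Begin the prefix with $(x_1,0),\dots,(x_{i-1},0),(x_i,1)$. Let $E$ be the event that the learner errs in round $i$. Then $\Pr[E]\ge1-s/d$.

*Embedding the game.* Put $N=d-1$ and continue with at most $2N+s$ fresh points from the block of $x_i$. Read label 0 as a plus, label 1 as a minus, and prediction 0 as a bet.

After $p\le N$ pluses and net gain $G$, the learner has made $p-G$ mistakes in this part. The version space still shatters $d-1-p$ points. On $E$, Lemma 3 gives
$$1+(p-G)+(d-1-p)\le d+s,$$
that is, $G\ge-s$. This holds for every sign sequence. Hence the learner conditioned on $E$ is a legal player, whom we let abstain after round $2N+s$. Her regret equals the learner's mistakes in this part minus those of the zero function.

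Complete the prefix with the sequence from Lemma 6(b), applied with $\varepsilon/2$. The prefix has length $O(d)$ and $E$ fails with probability $O(1/d)$. So the learner exceeds the zero function by at least $(1/u_s-\varepsilon/2)d-O(1)$ in expectation.

*Conclusion.* Apply Lemma 4 with $\Gamma$ permuting the blocks. The prefix touches at most $d$ of the $d^2$ blocks. Thus $h\sim\pi$ agrees with the zero function on the prefix with probability at least $1-1/d$, and their expected losses differ by $O(1)$. ∎

### Contributions

Table I compares the additive terms. The lower bounds are for worst-case classes and large $T$.

**Table I. Extra regret caused by a guaranteed mistake bound.**

| Mistake bound | Additive term in [1] | Optimal price |
|---|---|---|
| $m=\lfloor\log_2n\rfloor$ | $\log_2n$ | $\Phi(n/2^{m+1})$, within 2 |
| $\log_2n+s$, where $0\le s\le n/2-4$ | $\log_2n$ | between $2^{-s}/(16(s+4))$ and $2^{-s}$ |
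| $d+1$ | $d$ | $(\sqrt2-1+o(1))d$ |
| $d+s$, with $s$ fixed | $d$ | $(1/u_s+o(1))d$ |

## IV. Numerical Examples

The following figures evaluate the formulas and are not simulation results.

The experiments of [1] use $n=500$ and $T=1000$. There the regret bound of WM is 55.7. The bound stated for WM_Halving is 64.5, with at most 8 mistakes in the realizable case. Guard applied to WM has regret bound 61.2 with the same 8 mistakes, 56.7 with 9, and 55.8 with 12.

For SOA, the constants $1/u_s$ for $s=0,1,2,3,4$ are $1,\ 0.414,\ 0.277,\ 0.211,\ 0.171$. They decay only like $1/s$.

## V. Conclusion and Future Work

The mistake bounds of Halving and Binomial Weights, slightly relaxed, can be guaranteed with regret within 1 of the minimax value. The mistake bound of SOA has a worst-case price linear in $d$, even after any fixed relaxation.

Three questions remain open here: the factor of order $s+4$ in Theorem 5(b), the lower-order term in Theorem 7, and whether $\Phi(z_0)$ is also the right price for guarantees with $k\ge1$.

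## Appendix A: Proof of Lemma 6(a)

For $s=0$, always abstaining suffices, so let $s\ge1$. The player tries to reach a large wealth $K$, after which her regret is small. The schedule in Step 2 is the multiplicative update of [16]. The random thresholds in Step 3, and the improving odds in Appendix B, are modelled on one-way trading [15].

**Step 1: from wealth $w$, expected regret $2N/(w+2)$ is achievable.** Let $p$ be the number of pluses still allowed. At wealth $w\ge1$, put $\Delta=\frac{2p}{(w+1)(w+2)}$ and bet with probability $\lambda=1/(1+\Delta)$.

Consider the regret so far plus $2p/(w+2)$. On a minus, its expected change is $-(1-\lambda)+\lambda\Delta=0$. On a plus, the expected change is at most
$$(1-\lambda)-\lambda\Delta\frac{w+1}{w+3}-\frac2{w+3}=\frac{2(\lambda\Delta-1)}{w+3}\le0.$$
At wealth zero, the change is 0 on a plus and $-1$ on a minus. This proves the claim.

**Step 2: one phase.** Fix $\rho\in(0,1)$, $\gamma>0$ and $K$, and take $\eta>0$ small. Start with $\lambda_1=\eta^2$ and bet in round $t$ with probability $\lambda_t$. Multiply this probability by $1+\eta\rho$ after a plus and by $1-\eta$ after a minus. The phase ends when it exceeds 1, so the end depends only on the signs.

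Let $Y_t$ be the net gain, ignoring the wealth constraint, and put $\kappa=(1-\rho)/(\rho\eta)$. For either sign,
$$\mathbb E\rho^{Y_t-Y_{t-1}}=1-\kappa(\lambda_{t+1}-\lambda_t).$$
Hence $\rho^{Y_t}e^{\kappa(\lambda_{t+1}-\lambda_1)}$ is a nonnegative supermartingale starting at 1.

By the maximal inequality, $Y$ reaches $-r$ with probability at most $\rho^re^{\kappa\eta^2}$. If the phase ends, Markov's inequality shows that the final gain is below $K$ with probability at most $\rho^{-K}e^{-\kappa(1-\eta^2)}$. For small $\eta$, the two bounds sum to at most $\rho^r+\gamma$ for every $r\ge1$.

Suppose the phase has so far contained $N^+$ pluses and $N^-$ minuses. Then $\eta^2(1+\eta\rho)^{N^+}(1-\eta)^{N^-}\le2$. For small $\eta$, taking logarithms gives
$$N^+-N^-\le(1-\rho+\gamma)N^++C,\tag{3}$$
where $C$ does not depend on the sequence.

**Step 3: allocating the wealth.** For $w=1,\dots,s$, independently draw $U_w$ with density $u/u_w$ on $[u_{w-1},u_w]$. This is a probability density by (2). For $1\le v\le u_s$,
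$$\mathbb E\prod_{w:U_w>v}\Big(1-\frac1{U_w}\Big)=\frac v{u_s}.\tag{4}$$
Indeed, the interval containing $v$ contributes $v/u_w$, each higher interval contributes $u_{w'-1}/u_{w'}$, and each lower one contributes 1.

Choose $u_s=v_0>v_1>\dots>v_J=1$ with $v_{j-1}/v_j\le1+\varepsilon/2$. Run phases $j=1,\dots,J-1$ in turn, with $\rho_j=1-1/v_j$. Phase $J$ consists of all remaining rounds.

Let $r_j$ count the $U_w$ in $(v_j,v_{j-1}]$. In phase $j<J$ the player follows the schedule until her net loss in that phase equals $r_j$, and then abstains. In phase $J$ she abstains. This is legal because $\sum_jr_j\le s$. If she finishes a phase with gain at least $K$, she *escapes* and uses Step 1 from then on.

Let $q_j$ be the probability that she has not escaped when phase $j$ begins. Since $\rho_j\le1-1/U_w$ whenever $U_w>v_j$, Step 2 and (4) give $q_j\le v_{j-1}/u_s+J\gamma$.

Before escape, her regret is at most the sum of the signs plus $s$. Let $N_j$ count the pluses in phase $j$. By (3), which is trivial for phase $J$, her expected regret is at most
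$$\sum_jq_j\Big(\frac1{v_j}+\gamma\Big)N_j+\frac{2N}{K+2}+O(1)\le\Big(\frac{1+\varepsilon/2}{u_s}+(J+1)\gamma+\frac2{K+2}\Big)N+O(1).$$
Choose $\gamma$ small and $K$ large, and then let $N$ grow. ∎

## Appendix B: Proof of Lemma 6(b)

For $s=0$, present $N$ pluses. Let $s\ge1$, fix a strategy, and put $c=1/u_s-\varepsilon/2$. Choose $K>s$ so large that
$$\alpha:=1-(1-c)^{K-s+1}>cu_s.$$
Say that the player *escapes* when her wealth first reaches $K$.

**The sequence.** There are $N$ epochs, each ending at its first plus. In epoch $i$ the signs are independent, and a minus has probability $\rho_i/(1+\rho_i)$. The expected sum of signs in the epoch is $1-\rho_i$. Escape can occur only at the end of an epoch.

Let $q_i$ be the probability of no escape before epoch $i$, and set $\rho_i=1-c/q_i$. These are constants, defined recursively, so the signs are independent of the player's coins. The $\rho_i$ are nonincreasing and at most $1-c$. The definition requires $q_i\ge c$, which we now prove.

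**The player cannot escape too often.** Suppose $q_{l+1}<c\le q_l$, and consider the first $l$ epochs. Put $U=q_i/c$ if escape occurs in epoch $i$, and $U=0$ if it does not occur.

For $u\ge1$, let $i$ be the first index with $q_i<cu$. Then $\Pr[U<u]=q_i<cu$. Consequently every event $F$ of probability $cv$, with $v\ge1$, satisfies
$$\mathbb E[U\mathbf 1_F]\ge\int_0^1c(v-1)\,du+\int_1^vc(v-u)\,du=\frac{c(v^2-1)}2.\tag{5}$$
The final bound also holds trivially for $v<1$.

Let $Z$ be the player's minimum wealth up to escape or the end of epoch $l$. Write $\Pr[Z\le w]=cv_w$. Fix $1\le w\le s$. From the first time in this period that her wealth $W$ equals $w$, follow
$$\sum_{j=0}^{W-w}\rho^j,$$
where $\rho$ is the parameter of the current epoch. Stop at wealth $w-1$, at escape, or at the end of epoch $l$.

A bet adds $\rho^{W-w+1}$ with probability $1/(1+\rho)$ and otherwise subtracts $\rho^{W-w}$, so its mean effect is zero. A decrease of $\rho$ cannot raise the sum. The process is therefore a nonnegative supermartingale starting at 1.

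On escape in epoch $i$ with $Z=w$, its value is $(1-\rho_i^{K-w+1})/(1-\rho_i)\ge\alpha U$. Hence
$$\alpha\,\mathbb E[U\mathbf 1_{Z=w}]\le cv_w.$$
Also $U=0$ when $Z=0$. Summing over the levels up to $w$ and applying (5) gives $\alpha(v_w^2-1)\le2(v_1+\dots+v_w)$. Thus
$$(\alpha v_w)^2\le1+2(\alpha v_1+\dots+\alpha v_w).$$
Induction with (2) yields $\alpha v_w\le u_w$. But $v_s=1/c$, so $\alpha\le cu_s$, a contradiction.

**The regret.** The expected sum of the signs up to escape is $\sum_iq_i(1-\rho_i)=cN$. The player gains at most $K$ in that period. Later abstentions have nonnegative conditional mean. So her expected regret is at least $cN-K$, and the same holds for some fixed sequence.

For large $N$ we have $cN-K\ge(1/u_s-\varepsilon)N>0$. Regret never exceeds the sum of all signs plus $s$. This sequence therefore has at most $N+s$ minuses, and its length is at most $2N+s$. ∎
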